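# Direction-Dependent Multipliers in Nonlinear Programming: Yuan's Lemma in Stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** In second-order conditions that need no constraint qualification, the multiplier depends on the critical direction. This paper asks how much of the direction it has to know. Suppose that $p$ inequality constraints are active and that the gradients of the equality constraints are independent. Then, whatever the number of variables, a valid multiplier can be chosen after reading $p+(p-1)+\cdots+2$ linear functionals of the direction in $p-1$ successive stages. The number of stages is optimal for every $p\ge2$: with $p-2$ stages, no bound on the number of functionals can be independent of the dimension. The underlying result extends Yuan's lemma, without loss in the constant, to any number of quadratic forms. For three forms, it gives a pencil of hyperplanes on each of which a fixed multiplier works. For quadratic programs with two quadratic constraints, it gives a necessary and sufficient Lagrangian test of global optimality, provided that the active gradients are independent and the strictly feasible points are dense in the feasible set.

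**Key Words.** Nonlinear programming, second-order conditions, Yuan's lemma, S-lemma, quadratic forms, global optimality.

## 1. Introduction

We study the multipliers at a feasible point $x^*$ of the following problem [Problem (NLP)]:

$$
\text{(NLP)}\qquad \min f^0(x),\quad\text{subject to } f^k(x)\le0,\ k\in I,\qquad h^j(x)=0,\ j\in J,\qquad x\in R^n .
$$

The index sets are finite, the functions are twice continuously differentiable, and the gradients $\nabla h^j(x^*)$ are linearly independent. Nothing is assumed about the gradients of the inequality constraints. The active ones are numbered $1,\dots,p$. A prime denotes transposition, and $\Delta$ denotes the unit simplex of the appropriate dimension. We use three objects.

(i) The *multiplier set* $Y(x^*)$ consists of the pairs $(y,\mu)$ with $y\in\Delta$ and $\nabla L(x^*,y,\mu)=0$, where
$$L(x,y,\mu)=\sum_{k=0}^p y_kf^k(x)+\sum_{j\in J}\mu_jh^j(x).$$
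It is compact and convex.

(ii) The *critical cone* is
$$D(x^*)=\{d:\ \nabla f^k(x^*)d\le0,\ 0\le k\le p;\ \nabla h^j(x^*)d=0,\ j\in J\}.$$

(iii) A *rule of type* $(k_1,\dots,k_r)$ assigns a multiplier to a vector $d$ in $r$ stages. At stage $i$, it reads the values at $d$ of at most $k_i$ linear functionals. These functionals may depend in any way on the values read at earlier stages. The multiplier is an arbitrary function of all the values read. A rule with no stages is a fixed multiplier. The type $(s,s-1,\dots,2)$ has no stages if $s\le1$.

Consider the condition that $Y(x^*)\ne\emptyset$ and

$$
\max_{(y,\mu)\in Y(x^*)} d'\nabla^2L(x^*,y,\mu)d\ \ge\ \gamma|d|^2,\qquad d\in D(x^*). \tag{1}
$$

Ben-Tal (Ref. 1, Theorems 3.2 and 4.1) proved that (1) with $\gamma=0$ is necessary for a local minimum, and that (1) with some $\gamma>0$ is sufficient for a strict one. See also Refs. 2 and 3. He showed by an example with $p=2$ that the maximum cannot be replaced by a fixed multiplier.

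This leaves open how far (1) is from the classical conditions. The multiplier might have to depend on all $n$ coordinates of $d$. Table 1 summarizes what is proved here.

**Table 1.** Rules that realize condition (1).

| Active inequalities | Suffices for every $n$ | Does not suffice in general |
|---|---|---|
| $p\le1$ | a fixed multiplier (known) | |
| $p=2$ | one stage with two functionals | a fixed multiplier (Ref. 1) |
| $p=3$ | two stages, of type $(3,2)$ | one stage with $o(n^{1/3})$ functionals |
| any $p\ge2$ | $p-1$ stages, of type $(p,\dots,2)$ | $p-2$ stages with any number of functionals independent of $n$ |

Three points deserve mention.

(i) A rule cannot distinguish between vectors on which its functionals agree. Each multiplier that it selects therefore works on a whole subspace, whose codimension is bounded in terms of $p$ alone. The constant $\gamma$ is preserved.

(ii) Yuan's lemma (Ref. 4) says that, if the maximum of two quadratic forms is nonnegative, then so is a fixed convex combination of them. It is a form of the S-lemma (Ref. 5). Theorems 2.1 and 4.1 show that, in the worst case, each further form costs exactly one stage.

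(iii) For quadratic functions, the same rules characterize global minima, if the strictly feasible points are dense in the feasible set. With two constraints and independent active gradients, the functionals are explicit (Corollary 3.1).

Earlier extensions of Yuan's lemma are mainly of two kinds. The first kind retains a fixed multiplier under an additional hypothesis, such as a definite linear combination (Ref. 6), a segment of multipliers (Ref. 7), or a rank condition (Ref. 8). Hoang and Nguyen (Ref. 9) show that, for three forms with a nonnegative maximum, the convexity behind such results holds only when a fixed multiplier exists.

The second kind weakens the conclusion. For three forms, Chen and Yuan (Ref. 10) obtain one convex combination with at most one negative eigenvalue. Arutyunov (Ref. 11) obtains (1), with $\gamma=0$, using only multipliers of bounded index. Agrachev and Lerario (Ref. 12), and Blekherman and Dunbar (Ref. 13) for three forms, describe systems of quadratic inequalities through the topology of the sets of multipliers with a given index. These results control the Hessian of the multiplier, but not the dependence of the multiplier on $d$.

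For two quadratic constraints, the classical necessary and sufficient Lagrangian conditions are separated by one negative eigenvalue (Refs. 4 and 14). The gap is studied in Refs. 15 and 16. Hiriart-Urruty (Ref. 17) gives, for a concave objective and convex constraints, an exact condition to be checked direction by direction. Problems with a fixed number of quadratic constraints also admit polynomial-time algorithms of an algebraic kind (Refs. 18 and 19). Our results concern the structure of the multipliers and do not improve these algorithms.

We treat quadratic forms first, in Section 2, and Problem (NLP) in Section 3. The lower bound is proved in Section 4.

## 2. Rules for Quadratic Forms

Let $E$ be a Euclidean space, and let $Y$ be a nonempty compact convex set of dimension $s$. Let $y\mapsto Q_y$ be an affine map from $Y$ to the quadratic forms on $E$. We write $Q_y(\cdot,\cdot)$ for the associated symmetric bilinear form. The basic hypothesis is

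$$
\max_{y\in Y}Q_y(d)\ge0,\qquad d\in E. \tag{2}
$$

For forms $q_0,\dots,q_p$, one takes $Y=\Delta$ and $Q_y=\sum y_kq_k$, so that $s=p$.

Call $v\in E$ a *pivot* if $Q_y(v)\le0$ for all $y$, and $Q_y(v,\cdot)\ne0$ for some $y$. Given a pivot, let $Td$ be the affine function $y\mapsto Q_y(v,d)$ on $Y$. The map $T$ is linear. For each nonzero $w$ in its range, put

$$
E_w=\{d\in E:\ Td\in Rw\},\qquad Y_w=\{y\in Y:\ w(y)=0\}.
$$

The next lemma removes one dimension from $Y$. It is a version, for inequalities, of the classical device of projecting quadrics from a common point.

**Lemma 2.1.** Assume (2), and let $v$ be a pivot. Then $1\le\operatorname{rank}T\le s$. Each $Y_w$ is nonempty, compact, convex, and of dimension at most $s-1$. Moreover,

$$
\max_{y\in Y_w}Q_y(d)\ge0,\qquad d\in E_w. \tag{3}
$$

**Proof.** Since $Q_y(v)\le0$, we have

$$
Q_y(d+tv)\le Q_y(d)+2t\,Q_y(v,d),\qquad y\in Y,\ d\in E,\ t\in R. \tag{4}
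$$

The functionals $Q_y(v,\cdot)$ form a compact convex set. If this set missed the origin, some $d$ would satisfy $Q_y(v,d)\le-1$ for all $y$. For large $t$, (4) would then contradict (2). Hence $Q_{\bar y}(v,\cdot)=0$ for some $\bar y\in Y$.

The range of $T$ thus consists of affine functions on $Y$ that vanish at $\bar y$, and so has dimension at most $s$. It is not zero, because $v$ is a pivot. Each $Y_w$ contains $\bar y$ and is a proper affine section of $Y$.

By homogeneity and continuity, it suffices to prove (3) when $Td=w$. Suppose that $Q_y(d)<0$ for all $y\in Y_w$. The compact convex set
$$\{(w(y),Q_y(d)):\ y\in Y\}\subset R^2$$
then misses the ray $\{0\}\times[0,\infty)$. Strict separation gives $a\in R$ and $b\ge0$ such that
$$a\,w(y)+b\,Q_y(d)<0,\qquad y\in Y.$$
Taking $y=\bar y$ shows that $b>0$. With $t=a/(2b)$, (4) gives $Q_y(d+tv)<0$ for all $y\in Y$. This contradicts (2). □

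A pivot need not exist, but one can be created by lowering all the forms together.

**Lemma 2.2.** Assume (2), and suppose that the forms $Q_y$ are not all equal. Then there is a positive semidefinite form $S$ such that the family $Q_y-S$ satisfies (2) and has a pivot.

**Proof.** The positive semidefinite forms $S$ with $S(d)\le\max_yQ_y(d)$ for all $d$ make up a nonempty compact set. Choose one with the largest trace. Let $Z$ be the common kernel of the forms $Q_y-S$. By hypothesis, $Z\ne E$.

If there is no pivot, then $\max_y(Q_y-S)$ is positive outside $Z$. This function is continuous, homogeneous of degree two, and invariant under translation by $Z$. It is therefore at least $\epsilon\operatorname{dist}(\cdot,Z)^2$ for some $\epsilon>0$. Adding this form to $S$ increases the trace, a contradiction. □

**Theorem 2.1.** *Yuan's Lemma in Stages.* Condition (2) holds if and only if there is a rule $d\mapsto y(d)\in Y$ of type $(s,s-1,\dots,2)$ such that

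$$
Q_{y(d)}(d)\ge0,\qquad d\in E. \tag{5}
$$

The rule can be chosen so that the values read also determine a subspace $H(d)$, containing $d$ and of codimension at most $s(s-1)/2$, on which $Q_{y(d)}$ is positive semidefinite.

**Proof.** Clearly (5) implies (2). For the converse, we use induction on $s$. If the forms are all equal, and in particular if $s=0$, any fixed multiplier will do. Otherwise, Lemma 2.2 allows us to assume that there is a pivot, since a rule for $Q_y-S$ is also a rule for $Q_y$.

If $s=1$, then $T$ has rank one. Thus $E_w=E$, and $Y_w$ is a single point. By (3), this point is a fixed multiplier.

Let $s\ge2$. At the first stage, read $Td$; this takes at most $s$ functionals. Put $w=Td$ if $Td\ne0$. Otherwise, let $w$ be a nonzero element of the range of $T$, fixed in advance. In either case $d\in E_w$, and $E_w$ has codimension at most $s-1$.

By Lemma 2.1, the induction hypothesis applies to the pair $E_w$, $Y_w$. Continue with the rule that it provides, extending its functionals linearly to $E$. The codimensions add up to at most $(s-1)+\cdots+1$. □

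Applying the theorem to $Q_y-\gamma|\cdot|^2$ shows that any lower bound $\gamma|d|^2$ is preserved. For three forms, there is only one stage, and the result can be stated without reference to rules.

**Corollary 2.1.** Let $q_0,q_1,q_2$ be quadratic forms on $R^n$, $n\ge2$, and let $Q_y=\sum y_kq_k$.

(a) One has $\max_kq_k(d)\ge\gamma|d|^2$ for all $d$ if and only if there is a subspace $Z$ of codimension two with the following property. For every hyperplane $H\supset Z$, some $y\in\Delta$ satisfies $Q_y(d)\ge\gamma|d|^2$ on $H$.

(b) One has $\max_kq_k(d)>0$ for all $d\ne0$ if and only if there are a linear map $T:R^n\to R^2$, finitely many $y^i\in\Delta$, and quadratic forms $b_i$ on $R^2$ such that
$$
\max_ib_i\ge0\ \text{ on } R^2,\qquad Q_{y^i}(d)>b_i(Td)\ \text{ for all } i \text{ and all } d\ne0 .
$$

**Proof.** Both conditions are clearly sufficient.

For (a), Theorem 2.1 gives a rule that reads a single linear map $T:R^n\to R^2$. If $u\ne0$ is in the range of $T$, one multiplier works on $T^{-1}(u)$. By homogeneity and continuity, it works on $T^{-1}(Ru)$. If $T$ has rank two, take $Z=\ker T$. Otherwise, one multiplier works on all of $R^n$, and $Z$ is arbitrary.

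For (b), apply (a) with some $\gamma>0$, and let $T$ have kernel $Z$. Let $u,\tilde u$ be an orthonormal basis of $R^2$. Some $Q_y$ is positive definite on the hyperplane $\tilde u'Td=0$. By compactness of the unit sphere, for small $\epsilon>0$ and large $\kappa$, the form
$$b(w)=\epsilon(u'w)^2-\kappa(\tilde u'w)^2$$
satisfies $Q_y(d)>b(Td)$ for $d\ne0$. Since $b(u)>0$, finitely many such forms have positivity sets that cover the unit circle. □

The proof also shows that a single functional is no better than none. Hence the number two cannot be lowered when there is no fixed multiplier.

**Example 2.1.** Ben-Tal's example without a fixed multiplier (Ref. 1, Example 2.1) is
$$
q_0=2d_1d_2+\tfrac12d_3^2,\qquad q_1=2d_1d_3+\tfrac12d_2^2,\qquad q_2=2d_2d_3+\tfrac12d_1^2 .
$$
The multipliers given there use the signs of all three coordinates. It is enough to read $d_2$ and $d_3$. If $d_2d_3\ge0$, take $y=(0,0,1)$. Otherwise, take $y$ proportional to $(|d_3|,|d_2|,0)$. The terms in $d_1$ then cancel, and $Q_y(d)\ge0$.

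## 3. Local and Global Conditions for Problem (NLP)

The critical cone need not be a subspace. It turns out that this does not increase the number of stages beyond $p-1$.

**Theorem 3.1.** *Second-Order Conditions.* Under the assumptions of Section 1, condition (1) holds if and only if there is a rule $d\mapsto(y(d),\mu(d))\in Y(x^*)$ of type $(p,p-1,\dots,2)$ such that

$$
d'\nabla^2L(x^*,y(d),\mu(d))d\ge\gamma|d|^2,\qquad d\in D(x^*). \tag{6}
$$

If $D(x^*)$ is a subspace, $p$ may be replaced by the dimension of $Y(x^*)$. In particular, such a rule with $\gamma=0$ exists at every local minimizer, and such a rule with $\gamma>0$ implies that $x^*$ is a strict local minimizer.

**Proof.** We need only derive (6) from (1). Let $E$ be the common kernel of the gradients $\nabla h^j(x^*)$. Define $G:E\to R^{p+1}$ by
$$Gd=(\nabla f^k(x^*)d)_{0\le k\le p},$$
and let $a$ be its rank. A vector $y\in\Delta$ is part of a multiplier exactly when $y'G=0$, and $\mu$ then depends linearly on $y$. Therefore,
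$$s:=\dim Y(x^*)\le p-a.$$

Consider the forms $d'\nabla^2L(x^*,y,\mu)d-\gamma|d|^2$. If $D(x^*)$ is a subspace, apply Theorem 2.1 to these forms on $D(x^*)$. This covers the case $a=0$. If $s=0$, there is only one multiplier and nothing to prove.

In the remaining case, $a\ge1$ and $1\le s\le p-1$. At the first stage, read $w=Gd$, which takes $a\le p$ functionals. If $d$ is critical, then $w\le0$. Every vector of the subspace $G^{-1}(Rw)$ is then critical up to sign. Quadratic forms are even, so (1) holds on this whole subspace. Theorem 2.1 supplies the remaining stages, of type $(p-1,\dots,2)$.

The last assertion follows from Ben-Tal's theorems quoted after (1). □

We turn to global minima of the following problem [Problem (Q)], in which all the functions are polynomials of degree at most two:

$$
\text{(Q)}\qquad\min f^0(x),\quad\text{subject to } f^k(x)\le0,\quad k=1,\dots,P .
$$

Call Problem (Q) *solid* if every feasible point is a limit of strictly feasible points. Convex constraints with a Slater point have this property. For a feasible $x^*$, put
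$$\bar f^0=f^0-f^0(x^*),\qquad \bar f^k=f^k,\quad k\ge1.$$

**Theorem 3.2.** *Global Conditions.* Let Problem (Q) be solid. A feasible point $x^*$ is a global minimizer if and only if there is a rule $x\mapsto y(x)\in\Delta$ of type $(P,P-1,\dots,2)$ such that

$$
\sum_{k=0}^Py_k(x)\bar f^k(x)\ge0,\qquad x\in R^n. \tag{7}
$$

**Proof.** If (7) holds, then $\bar f^0\ge0$ at every strictly feasible point, and hence at every feasible point.

Conversely, let $x^*$ be a global minimizer. Then $\max_k\bar f^k\ge0$ on $R^n$. Consider the forms

$$
q_k(\tau,d)=\tau^2\bar f^k(x^*)+\tau\nabla f^k(x^*)d+\tfrac12d'\nabla^2f^kd. \tag{8}
$$

For $\tau\ne0$, they equal $\tau^2\bar f^k(x^*+d/\tau)$. By continuity, their maximum is nonnegative everywhere. Apply Theorem 2.1, and restrict the rule to $\tau=1$, $d=x-x^*$. □

For two constraints, the candidate point itself serves as the pivot. Define the affine functions
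$$\pi_k(x)=\bar f^k(x^*)+\tfrac12\nabla f^k(x^*)(x-x^*)$$
and the pencil of affine sets
$$A_u=\{x:\ u_1\pi_1(x)+u_2\pi_2(x)=0\},\qquad 0\ne u\in R^2.$$

**Corollary 3.1.** Let Problem (Q) be solid, with $P=2$. Let $x^*$ be a feasible point at which the gradients of the active constraints are linearly independent. Then $x^*$ is a global minimizer if and only if, for every $u\ne0$, there is $y\in\Delta$ such that

$$
y_0\bar f^0+y_1f^1+y_2f^2\ge0\quad\text{on } A_u. \tag{9}
$$

**Proof.** The sets $A_u$ cover $R^n$, so sufficiency follows as in Theorem 3.2.

Let $x^*$ be a global minimizer, and let $v=(1,0)$. For the forms (8),
$$q_k(v)\le0,\qquad q_k\big(v,(1,x-x^*)\big)=\pi_k(x).$$
The function $\pi_1$ is not identically zero, since the first constraint is either inactive or has a nonzero gradient. Thus $v$ is a pivot.

The Kuhn–Tucker conditions express $\pi_0$ as a linear combination of $\pi_1$ and $\pi_2$. Hence $T$ maps all the vectors $(1,x-x^*)$, $x\in A_u$, into one line, and these vectors lie in a single $E_w$. By Lemma 2.1, (3) holds with $\dim Y_w\le1$. Theorem 2.1 now gives a fixed multiplier on $E_w$. □

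**Remark 3.1.** Suppose that both constraints are active. Then $A_u=x^*+H$, where $H$ runs over the hyperplanes that contain the common tangent space of the constraints. Condition (9) becomes
$$\nabla L(x^*,y)d=0,\qquad d'\nabla^2L(x^*,y)d\ge0,\qquad d\in H.$$
The classical sufficient condition asks for one $y$ that serves all of these hyperplanes. Allowing $y$ to vary with $H$ makes the condition necessary as well. For each $H$, the test is a linear matrix inequality in $y$.

## 4. The Number of Stages Cannot Be Reduced

**Theorem 4.1.** *Lower Bound.* For all integers $p\ge2$ and $K\ge1$, there exist $n$ and quadratic forms $q_0,\dots,q_p$ on $R^n$ with the following properties.

(a) $\max_kq_k(d)>0$ for all $d\ne0$.

(b) For every rule $d\mapsto y(d)\in\Delta$ with $p-2$ stages of at most $K$ functionals each, some $d$ satisfies $\sum_ky_k(d)q_k(d)<0$.

For $p=3$, one may take $n\le(32K+1)^3$.

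Consider the problem of minimizing $q_0$ subject to $q_k\le0$, $1\le k\le p$. At the origin, $Y(0)=\Delta$ and $D(0)=R^n$. By (a), condition (1) holds with some $\gamma>0$. By (b), no such rule realizes it, even with $\gamma=0$.

The proof eliminates one stage at a time, on the pattern of round elimination in communication complexity (Ref. 20). We place many copies of a difficult system side by side, and use one extra form to select a copy. The first stage cannot observe all the copies, and so it is wasted.

The selection uses a matrix pencil with the following property. What matters is that $M$ is much larger than $N$.

**Lemma 4.1.** Let $N\ge2$ and $M=N(N-1)/2$. There are symmetric $N\times N$ matrices $A,B$, distinct real numbers $\sigma_j$, real numbers $\rho_j$, and unit vectors $v_j\in R^N$, $1\le j\le M$, such that:

(a) $A+\sigma_jB-\rho_jI$ is positive semidefinite, with kernel $Rv_j$;

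(b) the matrices $v_jv_j'$ are linearly independent.

**Proof.** For $a=1,\dots,N$, let $\ell_a(\sigma,\rho)=a^2+a\sigma-\rho$. No two of the complex lines $\ell_a=0$ are parallel, and no three are concurrent. Off these lines, the rational function $\Phi=\sum_a1/\ell_a$ has finitely many critical values. Choose a real $c>0$ that is not one of them, and put
$$\chi=c\prod_a\ell_a-\sum_a\prod_{b\ne a}\ell_b .$$

The complex projective curve $\chi=0$ is nonsingular, for the following reasons.

- Off the lines, this follows from the choice of $c$.
- The curve meets the lines only at the points $\ell_a=\ell_b=0$. There, the differential of $\chi$ is a nonzero multiple of $d\ell_a+d\ell_b\ne0$.
- At infinity, the leading form $c\prod_a(a\sigma-\rho)$ has distinct factors.

Two factors of $\chi$ would meet at a singular point, by Bézout's theorem. Hence $\chi$ is irreducible, of degree $N$.

For each real $\sigma$, there is a unique $\rho=\rho(\sigma)<\min_a(a^2+a\sigma)$ at which $\Phi=c$. Define $A$ and $B$ by
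$$x'Ax=\sum_aa^2x_a^2-c^{-1}\Big(\sum_ax_a\Big)^2,\qquad x'Bx=\sum_aax_a^2 .$$
At the point $(\sigma,\rho(\sigma))$, the Cauchy–Schwarz inequality gives
$$x'(A+\sigma B-\rho I)x=\sum_a\ell_ax_a^2-c^{-1}\Big(\sum_ax_a\Big)^2\ge0 .$$
Equality holds exactly on the multiples of the vector $(1/\ell_a)_a$.

The $M$ functions $1/(\ell_a\ell_b)$, $a<b$, are linearly independent along this branch. Indeed, a relation with coefficients $e_{ab}$ gives a polynomial
$$\sum_{a<b}e_{ab}\prod_{i\ne a,b}\ell_i$$
of degree less than $N$ with infinitely many zeros on the curve $\chi=0$. It must vanish identically. Evaluating it at $\ell_a=\ell_b=0$ gives $e_{ab}=0$.

We can therefore choose $M$ values $\sigma_j$ at which the vectors $(1/(\ell_a\ell_b))_{a<b}$ are independent. Put $\rho_j=\rho(\sigma_j)$, and let $v_j$ be the corresponding unit kernel vectors. □

Fix $K$. Say that polynomials $g_0,\dots,g_{r+1}$ of degree at most two on $R^\nu$ form an *$r$-resistant system*, with margin $\eta>0$, if the following two conditions hold.

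(R1) $\max_lg_l(u)>0$ whenever $|u|=1$.

(R2) For every rule $u\mapsto y(u)\in\Delta$ with $r$ stages of at most $K$ functionals each, some unit vector $u$ satisfies $\sum_ly_l(u)g_l(u)\le-\eta$.

Reading an affine functional is equivalent to reading its linear part. Thus the composition of a rule with an affine map is a rule of the same type.

We also use a consequence of compactness:

(∗) Let continuous functions $\psi_\kappa$ on a compact set be nondecreasing in $\kappa$. If each point has $\psi_\kappa>0$ for some $\kappa$, then $\psi_\kappa>0$ on the whole set for all large $\kappa$.

**Lemma 4.2.** Let
$$g_l(u)=u'A_lu+b_l'u+c_l,\qquad 0\le l\le r+1,$$
be an $r$-resistant system on $R^\nu$, with margin $\eta$. Put $\Lambda=\max_l(2\|A_l\|+|b_l|)$. Choose an integer $N$ with
$$N-1>4K\nu,\qquad N-1\ge16K\nu\Lambda/\eta,$$
and let $M=N(N-1)/2$. Then there is an $(r+1)$-resistant system, with margin $\eta/2$, in $M-1+2MN\nu$ variables.

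**Proof.** Take the data of Lemma 4.1. By part (b) of that lemma, there are symmetric matrices $G_1,\dots,G_M$ with
$$v_j'G_iv_j=1\quad(i\ne j),\qquad v_j'G_jv_j=0.$$
We work in the affine space $\mathcal A$ of triples $(t,z,w)$, where
$$t\in R^M,\qquad\sum_jt_j=1,\qquad z,w\in R^M\otimes R^N\otimes R^\nu .$$
The coordinate vectors of $R^M$ are denoted by $e_j$.

*Step 1: Selecting an index.* Put
$$\bar\sigma=\sum_j\sigma_jt_j,\qquad V=(t,z),\qquad U=\big((\sigma_jt_j)_j,\,w\big),$$
and define the quadratic polynomials
$$C=|V|^2-2,\qquad \Gamma=U'V-2\bar\sigma,\qquad W=|U|^2-2\bar\sigma^2 .$$
Where $C=\Gamma=0$, we have $W=|U-\bar\sigma V|^2\ge0$. If also $W=0$, then $\sigma_jt_j=\bar\sigma t_j$ for every $j$, so $t$ has a single nonzero coordinate. It follows that the set $X_0=\{C=\Gamma=W=0\}$ consists exactly of the points

$$
(e_j,\ z,\ \sigma_jz),\qquad|z|=1,\quad1\le j\le M. \tag{10}
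$$

*Step 2: Placing the copies.* Define the quadratic polynomials
$$\Psi=z'(I\otimes A\otimes I)z+z'(I\otimes B\otimes I)w-\sum_j\rho_jt_j,$$
$$\hat g_l=z'(I\otimes I\otimes A_l)z+\sum_jt_j\,(e_j\otimes v_j\otimes b_l)'z+c_l+\Lambda\,z'\Big(\sum_ie_ie_i'\otimes G_i\otimes I\Big)z .$$
At a point (10),
$$\Psi=z'\big(I\otimes(A+\sigma_jB-\rho_jI)\otimes I\big)z\ge0.$$
Equality holds exactly when
$$z=\sum_ie_i\otimes v_j\otimes u_i$$
for some vectors $u_i\in R^\nu$. In that case, put $\theta=\sum_{i\ne j}|u_i|^2$, and write $u_j=\sqrt{1-\theta}\,u$ with $|u|=1$. Then
$$\hat g_l=\sum_iu_i'A_lu_i+b_l'u_j+c_l+\Lambda\theta .$$
Since $1-\sqrt{1-\theta}\le\theta$, the first three terms differ from $g_l(u)$ by at most $\Lambda\theta$. Hence

$$
g_l(u)\le\hat g_l\le g_l(u)+2\Lambda\theta. \tag{11}
$$

By (R1), $\max_l\hat g_l>0$ on $X_0\cap\{\Psi=0\}$. By (∗), there is $\kappa_1\ge0$ such that
$$\varphi:=\max_l\hat g_l+\kappa_1\Psi>0\quad\text{on } X_0.$$

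*Step 3: The new system and (R1).* On the set $|V|\le2$, there is a constant $c_*$ such that
$$\varphi\ge-c_*(1+|w|),\qquad W\ge|w|^2-c_*.$$
Choose $\beta$ so that $W\ge0$ and $\varphi+W>0$ whenever $|V|\le2$ and $|w|\ge\beta$. Let
$$X=\{(t,z,w)\in\mathcal A:\ |V|\le2,\ |w|\le\beta\}.$$
This set is compact. By Steps 1 and 2 and (∗), there is $\kappa_2\ge1$ such that $\varphi+\kappa_2W>0$ on $X\cap\{C=\Gamma=0\}$.

The new system consists of the $r+3$ polynomials
$$F_0^\pm=\hat g_0+\kappa_1\Psi+\kappa_2W\pm\kappa_3\Gamma,$$
$$F_l=\hat g_l+\kappa_1\Psi+\kappa_2W,\qquad1\le l\le r+1.$$
Let $\psi$ be their maximum, so that $\psi\ge\varphi+\kappa_2W$. By (∗), we can choose $\kappa_3\ge0$ so that $\psi>0$ on $X\cap\{C=0\}$.

For $\epsilon>0$ with $\epsilon\max_j\sigma_j^2\le1/2$, let $\mathcal E\subset\mathcal A$ be the ellipsoid
$$\sum_j(1-\epsilon\sigma_j^2)t_j^2+|z|^2+\epsilon|w|^2=2 .$$
It contains all the points (10), and $|V|\le2$ on it.

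On $\mathcal E\setminus X$, we have $\psi>0$ by the choice of $\beta$. On $\mathcal E\cap X$, we have
$$C=\epsilon\Big(\sum_j\sigma_j^2t_j^2-|w|^2\Big),$$
which tends to zero uniformly with $\epsilon$. By compactness of $X$, we can fix $\epsilon$ so small that $\psi>0$ on all of $\mathcal E$.

Choose affine coordinates on $\mathcal A$ in which $\mathcal E$ is the unit sphere. Then (R1) holds. The dimension of $\mathcal A$ is $M-1+2MN\nu$.

*Step 4: Eliminating the first stage.* Consider any rule on $\mathcal A$ with $r+1$ stages of at most $K$ functionals each. Its first stage reads a map
$$T_0t+T_1z+T_2w$$
with values in $R^K$. The vectors $\alpha\in R^M$ such that
$$T_1(\alpha\otimes\xi)=T_2(\alpha\otimes\xi)=0,\qquad\text{for all }\xi\in R^N\otimes R^\nu,$$
form a subspace of codimension at most $2KN\nu$. The orthogonal projector $\Pi$ onto this subspace has trace at least $M-2KN\nu$. Hence some diagonal entry satisfies
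$$\Pi_{jj}\ge1-\frac{2KN\nu}{M}=1-\frac{4K\nu}{N-1}>0 .$$
Put $\alpha=\Pi e_j/|\Pi e_j|$. Then $|\alpha|=1$ and $\alpha_j=\sqrt{\Pi_{jj}}$. By the choice of $N$, the number $\theta=1-\alpha_j^2$ satisfies $2\Lambda\theta\le\eta/2$.

Define the affine map $\iota:R^\nu\to\mathcal A$ by
$$\iota(u)=(e_j,\ \alpha\otimes v_j\otimes u,\ \sigma_j\,\alpha\otimes v_j\otimes u).$$
The values read at the first stage are constant on its image. Compose the rule with $\iota$, and add together the weights of $F_0^+$ and $F_0^-$. The result is a rule $u\mapsto y(u)$ on $R^\nu$ with only $r$ stages. By (R2), some unit vector $u$ satisfies
$$\sum_ly_l(u)g_l(u)\le-\eta.$$

The point $\iota(u)$ lies on $\mathcal E$, and $\Gamma=W=\Psi=0$ there. By (11), the combination of the new polynomials selected at $\iota(u)$ is at most
$$-\eta+2\Lambda\theta\le-\eta/2.$$
This proves (R2) for the new system. □

**Proof of Theorem 4.1.** The polynomials $u-\frac12$ and $-u-\frac12$ on $R$ form a $0$-resistant system with margin $\frac12$. Applying Lemma 4.2 repeatedly, we obtain a $(p-2)$-resistant system $g_0,\dots,g_{p-1}$ on some $R^\nu$.

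Let $\bar g_l(\tau,u)$ be the quadratic form that equals $g_l(u)$ when $\tau=1$. On $R^{\nu+1}$, take the $p+1$ forms
$$\bar g_0+\kappa(|u|^2-\tau^2),\qquad\bar g_0-\kappa(|u|^2-\tau^2),\qquad\bar g_1,\ \dots,\ \bar g_{p-1}.$$
At a nonzero point with $|u|=|\tau|$, their maximum is positive by (R1). At a point with $|u|\ne|\tau|$, it tends to $+\infty$ with $\kappa$. Applying (∗) on the unit sphere gives (a) for large $\kappa$.

To obtain (b), restrict a given rule to $\tau=1$, add together the weights of the first two forms, and use (R2).

For $p=3$, Lemma 4.2 is used once, with $\nu=\Lambda=1$ and $\eta=\frac12$. We may take $N=32K+1$, and then $n=M(2N+1)\le N^3$. □

**Remark 4.1.** The number of stages is thus determined exactly, but the total number of functionals is not. Theorem 2.1 uses fewer than $s(s+1)/2$ of them when $s\ge1$.

For even $s$, at least $s/2$ can be needed. Let $Y\subset\mathbb C^{s/2}$ be a simplex with the origin in its interior, and put
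$$Q_y(\zeta)=\operatorname{Re}\sum_jy_j\zeta_j^2-\gamma|\zeta|^2,\qquad\zeta\in\mathbb C^{s/2}.$$
Condition (2) holds for small $\gamma>0$, and every $Q_y$ has at least $s/2$ negative eigenvalues. The multiplier selected at $\zeta=0$ must be semidefinite on the common kernel of the functionals read, so there are at least $s/2$ of these. We do not know the correct order between these two bounds.

**Remark 4.2.** Theorem 2.1 asserts the existence of a rule. Finding the pivots is in general a nonconvex problem. Corollary 3.1 avoids this difficulty, because its only pivot is the point being tested.
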